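# A short proof of vector Wolfe and Mond-Weir strong duality via separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ and Grad proved that a properly efficient solution to a vector optimization problem yields efficient solutions, with the same objective value, to its Wolfe and Mond-Weir type duals, provided that the perturbation function is cone-convex and satisfies one of four regularity conditions. We give a short self-contained proof of this theorem that covers all four conditions. Its tools are the separation of a compact convex set from a closed convex one and, for the condition stated in Fréchet spaces, Baire's theorem. No scalar duality theorem, biconjugation or continuity theorem for convex functions is used.

**Keywords.** Wolfe duality, Mond-Weir duality, vector duality, regularity conditions, separation of convex sets

**AMS subject classification.** 49N15, 90C25, 90C29

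## 1 Introduction and preliminaries

The duality concepts of Wolfe and of Mond and Weir were carried over by Boţ and Grad [2] to vector optimization problems described by a perturbation function. The main result there is the strong duality statement [2, Theorem 4], which is then specialized to unconstrained and constrained problems. Its proof scalarizes the problem and quotes the existence of a scalar dual solution from [3], so most of the work is done in the quoted results.

These results rest on two different theories. Under continuity and interiority type conditions one shows that the infimal value function is relatively continuous, hence subdifferentiable, at the origin (see [12, Theorem 2.7.1]). The most direct treatment of the Fréchet case known to us is that of Simons [10], which combines a lemma from [8] with the Hahn-Banach-Lagrange theorem. Under closedness type conditions one computes the conjugate of the primal objective function by repeated use of the Fenchel-Moreau theorem (see [3, 4], and [5] for related conditions).

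In this paper the dual solution comes, in each of the four cases, from a single separation. The main simplification concerns the closedness type condition, where it is enough to separate the epigraph from a polytope lying below it. Under the other three conditions we separate a point from a cone. The neighborhood property needed for this is classical, and we prove it in full. Efficiency for all three duals then follows from one inequality. The origins of the individual steps are given in Remarks 1 and 2.

All spaces are real, separated and locally convex. The topological dual of a space $Z$ is $Z^*$, and $w(Z^*,Z)$ is its weak* topology. For $U\subseteq Z$ we write $\operatorname{cl}(U)$, $\operatorname{co}(U)$, $\operatorname{lin}(U)$ and $\operatorname{ri}(U)$ for the *closure*, *convex hull*, *linear hull* and *relative interior*, and we put $\operatorname{cone}(U)=\bigcup_{\lambda\ge0}\lambda U$. For a convex set $U$ containing $0$, the relation $0\in\operatorname{sqri}(U)$ means that $\operatorname{cone}(U)$ is a closed linear subspace. Projections are denoted by $\operatorname{Pr}$, with the target space as subscript.

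A function $f:Z\to\mathbb R\cup\{+\infty\}$ has *domain* $\operatorname{dom}f=\{z:f(z)<+\infty\}$, *epigraph* $\operatorname{epi}f=\{(z,t)\in Z\times\mathbb R:f(z)\le t\}$ and *conjugate* $f^*(z^*)=\sup_{z}\{\langle z^*,z\rangle-f(z)\}$. We write $z^*\in\partial f(z)$ when $z\in\operatorname{dom}f$ and $f(z')-f(z)\ge\langle z^*,z'-z\rangle$ for all $z'\in Z$.

Let $K$ be a nontrivial pointed convex cone in a space $V$. We write $v\leqq_K v'$ when $v'-v\in K$, and set
$$K^{*0}=\{v^*\in V^*:\langle v^*,k\rangle>0\ \ \forall k\in K\setminus\{0\}\}.$$
Adjoining a greatest element gives $V^\bullet=V\cup\{\infty_K\}$, with $\langle v^*,\infty_K\rangle=+\infty$ for $v^*\in K^{*0}$. For $h:Z\to V^\bullet$ let $\operatorname{dom}h=h^{-1}(V)$ and $(v^*h)(z)=\langle v^*,h(z)\rangle$. The function $h$ is called

- *proper* when $\operatorname{dom}h\ne\emptyset$;
- $K$-*convex* when $h(\lambda z+(1-\lambda)z')\leqq_K\lambda h(z)+(1-\lambda)h(z')$ for all $z,z'\in\operatorname{dom}h$ and $\lambda\in[0,1]$;
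- $K$-*lower semicontinuous* when, given $z\in Z$, $b\in V$ with $b\leqq_K h(z)$ and a neighborhood $W$ of $0$ in $V$, it maps some neighborhood of $z$ into $(b+W+K)\cup\{\infty_K\}$.

Apart from elementary facts on topological vector spaces, we use only the following two theorems (see [9, Theorems 3.4 and 2.2]).

- *Separation theorem.* If $A$ and $B$ are disjoint nonempty convex subsets of a locally convex space, with $A$ closed and $B$ compact, then some continuous linear functional $\ell$ and some $\alpha\in\mathbb R$ satisfy $\ell(a)\le\alpha<\ell(b)$ for all $a\in A$ and $b\in B$.
- *Baire's theorem.* If a nonempty complete metric space is a countable union of closed sets, then one of them has an interior point.

## 2 Multipliers for scalar perturbation functions via separation

Throughout this section $\varphi:X\times Y\to\mathbb R\cup\{+\infty\}$ is a convex function such that
$$\varphi(0,0)=0\le\varphi(x,0)\quad\forall x\in X.\tag{1}$$

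**Definition 1.** A *multiplier* for $\varphi$ is an element $y^*\in Y^*$ with $\langle y^*,y\rangle\le\varphi(x,y)$ for all $(x,y)\in X\times Y$.

We use the separation theorem in the following form.

**Proposition 1.** *Let $E\subseteq Z\times\mathbb R$ be closed and convex with $(0,0)\in E$, let $B\subseteq Z$ be compact and convex with $0\in B$, and let $\varepsilon>0$. If $E$ does not meet $B\times\{-\varepsilon\}$, then there are $z^*\in Z^*$ and $\alpha\ge0$ such that*
$$\langle z^*,z\rangle-t\le\alpha<\langle z^*,b\rangle+\varepsilon\quad\forall(z,t)\in E\ \ \forall b\in B.$$

**Proof.** Separation gives $z^*\in Z^*$ and $s,\alpha\in\mathbb R$ with $\langle z^*,z\rangle-st\le\alpha<\langle z^*,b\rangle+s\varepsilon$ for all $(z,t)\in E$ and $b\in B$. For $(z,t)=(0,0)$ and $b=0$ this reads $0\le\alpha<s\varepsilon$. Hence $s>0$, and we divide by $s$. □

The closedness type condition can now be dealt with at once.

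**Proposition 2.** *If $\varphi$ is lower semicontinuous and $M=\operatorname{Pr}_{X^*\times\mathbb R}(\operatorname{epi}\varphi^*)$ is closed in the topology $w(X^*,X)\times\mathbb R$, then $\varphi$ has a multiplier.*

**Proof.** Take $x_1,\dots,x_n\in X$ and $\varepsilon>0$. By (1), Proposition 1 applies to
$$E=\operatorname{epi}\varphi\quad\text{and}\quad B=\operatorname{co}\{\pm x_1,\dots,\pm x_n\}\times\{0\},$$
and gives $z^*=(x^*,y^*)$ and $\alpha\ge0$. Its left inequality says that $\varphi^*(x^*,y^*)\le\alpha$, so $(x^*,\alpha)\in M$. Its right inequality yields $|\langle x^*,x_i\rangle|+\alpha<\varepsilon$ for all $i$. Thus $M$ meets every neighborhood of $(0,0)$ and, being closed, contains this point. This means that $\varphi^*(0,\bar y^*)\le0$ for some $\bar y^*\in Y^*$, i.e. that $\bar y^*$ is a multiplier. □

**Remark 1.** Proposition 2 is known. It is usually derived from the formula that identifies $(\varphi(\cdot,0))^*$ with the weak* lower semicontinuous hull of $\inf_{y^*}\varphi^*(\cdot,y^*)$ (see [3, 4]). That derivation applies the Fenchel-Moreau theorem on $X\times Y$, verifies that the hull is proper, applies the Fenchel-Moreau theorem again on $X^*$ and then passes to epigraphs. The proof above replaces these steps by one separation, and needs neither the convexity of $M$ nor the description of the weak* continuous functionals. Forcing a hyperplane to be nonvertical by means of a point below the graph is the classical way to obtain affine minorants. We have not seen it used with a symmetric polytope to prove Proposition 2.

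For the remaining conditions put
$$L=\operatorname{cone}\big(\operatorname{Pr}_Y(\operatorname{dom}\varphi)\big),\qquad S(U)=\{y\in Y:\varphi(x,y)\le1\text{ for some }x\in U\}\quad(U\subseteq X).$$
Clearly $S(U)\subseteq L$.

**Proposition 3.** *If $L$ is a linear subspace and $S(X)$ is a neighborhood of $0$ in $L$, then $\varphi$ has a multiplier.*

**Proof.** The set $E=\operatorname{cone}(\operatorname{Pr}_{Y\times\mathbb R}(\operatorname{epi}\varphi))\subseteq L\times\mathbb R$ is a convex cone, and by (1) it contains no point $(0,t)$ with $t<0$. Choose a neighborhood $W$ of $0$ in $Y$ with $(-W)\cap L\subseteq S(X)$. If $(y,t)\in E$ and $y\in W$, then $(-y,1)\in E$. Adding the two points gives $(0,t+1)\in E$, so $t\ge-1$. Therefore $(0,-2)\notin\operatorname{cl}(E)$.

Proposition 1, applied to $\operatorname{cl}(E)$, $B=\{0\}$ and $\varepsilon=2$, gives $y^*\in Y^*$ such that $\langle y^*,y\rangle-t$ is bounded above on $E$. As $E$ is a cone, this expression is nonpositive on $E$, so $y^*$ is a multiplier. □

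**Proposition 4.** *The hypotheses of Proposition 3 hold in each of the following situations:*

(i) *for some $x'\in X$, the function $\varphi(x',\cdot)$ is bounded above on a neighborhood of $0$;*

(ii) *$L$ is a finite-dimensional linear subspace;*

(iii) *$X$ and $Y$ are Fréchet spaces, $\varphi$ is lower semicontinuous and $L$ is a closed linear subspace.*

**Proof.** Convexity and $\varphi(0,0)=0$ give
$$\varphi(\lambda x,\lambda y)\le\lambda\varphi(x,y)\quad\forall\lambda\in(0,1].\tag{2}$$
If $U$ is a convex neighborhood of $0$ in $X$, then $S(U)$ is convex, contains $0$ and absorbs every point of $L$. Indeed, for $(x,y)\in\operatorname{dom}\varphi$ and all small $\lambda>0$ we have $\lambda x\in U$ and, by (2), $\varphi(\lambda x,\lambda y)\le1$.

(i) Let $\varphi(x',\cdot)\le c$ on a neighborhood $W$ of $0$, where $c\ge1$. Then $c^{-1}W\subseteq S(X)$ by (2), and in particular $L=Y$.

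(ii) The case $L=\{0\}$ is trivial. Otherwise $S(X)$ contains $\pm e_1,\dots,\pm e_k$ for a suitably scaled basis of $L$. It then contains their convex hull, which is a neighborhood of $0$ in $L$.

(iii) For $U$ as above, the set $T=\operatorname{cl}(S(U))\cap(-\operatorname{cl}(S(U)))$ is closed, convex and symmetric, and the Fréchet space $L$ equals $\bigcup_{n\ge1}nT$. By Baire's theorem $T$ has an interior point in $L$, and by symmetry and convexity $0$ is one. So $\operatorname{cl}(S(U))$ is a neighborhood of $0$ in $L$.

We can therefore choose decreasing bases $(U_n)_{n\ge1}$ and $(W_n)_{n\ge1}$ of convex neighborhoods of $0$ in $X$ and $L$, respectively, with $W_n\subseteq\operatorname{cl}(S(U_n))$. Let $y_1\in W_1$. Given $y_n\in W_n$, its neighborhood $y_n-\frac12W_{n+1}$ meets $S(U_n)$, so there are $x_n\in U_n$ and $y_{n+1}\in W_{n+1}$ with
$$\varphi\big(x_n,\;y_n-\tfrac12y_{n+1}\big)\le1.$$
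Form the convex combination of the first $N$ of these points, with weights $2^{-n}$, and of the origin, with weight $2^{-N}$. The second components telescope, and we get
$$\varphi\Big(\sum_{n=1}^N2^{-n}x_n,\;\tfrac12y_1-2^{-N-1}y_{N+1}\Big)\le1.$$
Since $\sum_{n=p}^q2^{-n}x_n\in U_p$ for $q\ge p$, the series is Cauchy and converges to some $x\in X$. Moreover $y_{N+1}\to0$, so lower semicontinuity yields $\varphi(x,\frac12y_1)\le1$. Hence $\frac12W_1\subseteq S(X)$. □

**Remark 2.** No novelty is claimed for Proposition 4. Case (iii) is a form of the Robinson-Ursescu theorem [7, 11] and is essentially [8, Lemma 1]. Its proof is the iteration familiar from the open mapping theorem.

Proposition 3 is close to the bounded steepness criterion of Gale [6]. The idea of cancelling a perturbation against an opposite one appears in the proof of [10, Theorem 4]. Working with the cone $E$ reduces the seminorm estimates made there to one addition and makes the Hahn-Banach-Lagrange theorem unnecessary. The projected epigraph is also separated in [1, Theorem 10], under quasi interior conditions.

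## 3 Strong duality for the general Wolfe and Mond-Weir type vector duals

Let $F:X\to V^\bullet$ be proper, and let $\Phi:X\times Y\to V^\bullet$ satisfy $\Phi(\cdot,0)=F$. The primal problem is
$$(PVG)\qquad\operatorname*{Min}_{x\in X}F(x).$$

**Definition 2.** A point $\bar x\in X$ is *properly efficient* for $(PVG)$, written $\bar x\in\mathcal{PE}(PVG)$, when it minimizes $(v^*F)$ over $X$ for some $v^*\in K^{*0}$.

The following duals were introduced in [2]. In all of them $v^*\in K^{*0}$, $y^*\in Y^*$, $u\in X$ and $y\in Y$. The Wolfe type dual is
$$(DVG_W)\qquad\operatorname*{Max}_{\substack{(v^*,y^*,u,y,r):\ r\in K\setminus\{0\},\\(0,y^*)\in\partial(v^*\Phi)(u,y)}}\ \Big\{\Phi(u,y)-\frac{\langle y^*,y\rangle}{\langle v^*,r\rangle}r\Big\},$$
its variant for a fixed $r\in K\setminus\{0\}$ is
$$(DVG_{W^r})\qquad\operatorname*{Max}_{\substack{(v^*,y^*,u,y):\ \langle v^*,r\rangle=1,\\(0,y^*)\in\partial(v^*\Phi)(u,y)}}\ \big\{\Phi(u,y)-\langle y^*,y\rangle r\big\},$$
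and the Mond-Weir type dual is
$$(DVG_M)\qquad\operatorname*{Max}_{\substack{(v^*,y^*,u):\\(0,y^*)\in\partial(v^*\Phi)(u,0)}}\ \Phi(u,0).$$
Their objective functions are denoted by $h_W^G$, $h_{W^r}^G$ and $h_M^G$. At feasible elements they take values in $V$, because subdifferentials are empty outside the domain.

**Definition 3.** Let $(D)$ be one of these duals, with objective function $h$. A feasible element $\bar d$ is *efficient*, written $\bar d\in\mathcal E(D)$, when every feasible $d$ with $h(\bar d)\leqq_K h(d)$ satisfies $h(d)=h(\bar d)$.

We begin with weak duality [2, Theorems 1–3]. The computation used in [2] for $(DVG_W)$ serves all three duals.

**Theorem 1.** *Let $w$ be the objective value of one of the three duals at a feasible element. If $x\in X$ and $F(x)\leqq_K w$, then $F(x)=w$.*

**Proof.** Put $y=0$ in the case of $(DVG_M)$. In all three cases the subgradient inequality gives
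$$\langle v^*,w\rangle=(v^*\Phi)(u,y)-\langle y^*,y\rangle\le(v^*\Phi)(x,0)=\langle v^*,F(x)\rangle.$$
Since $w-F(x)\in K$ and $v^*\in K^{*0}$, this forces $w=F(x)$. □

For strong duality write $D=\operatorname{Pr}_Y(\operatorname{dom}\Phi)$. The four regularity conditions of [2] are

$(RC_1^\Phi)$ $\Phi(x',\cdot)$ is continuous at $0$ for some $x'\in X$ with $(x',0)\in\operatorname{dom}\Phi$;

$(RC_2^\Phi)$ $X$ and $Y$ are Fréchet spaces, $\Phi$ is $K$-lower semicontinuous and $0\in\operatorname{sqri}(D)$;

$(RC_3^\Phi)$ $\operatorname{lin}(D)$ is finite-dimensional and $0\in\operatorname{ri}(D)$;

$(RC_4^\Phi)$ $\Phi$ is $K$-lower semicontinuous and, for each $v^*\in K^{*0}$, the set $\operatorname{Pr}_{X^*\times\mathbb R}(\operatorname{epi}(v^*\Phi)^*)$ is closed in $w(X^*,X)\times\mathbb R$.

**Remark 3.** We have corrected two evident misprints of [2]. There the ordering cone of $V$ is called $C$ in $(RC_2^\Phi)$ and $(RC_4^\Phi)$. Also, the definition of cone lower semicontinuity has the whole space in place of the cone in $b+W+K$, which would make it vacuous.

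The next statement is [2, Theorem 4].

**Theorem 2.** *Suppose that $\Phi$ is $K$-convex and satisfies $(RC_i^\Phi)$ for some $i\in\{1,2,3,4\}$. For every $\bar r\in K\setminus\{0\}$ and every $\bar x\in\mathcal{PE}(PVG)$ there are $\bar v^*\in K^{*0}$ and $\bar y^*\in Y^*$ with*
$$(\bar v^*,\bar y^*,\bar x,0,\bar r)\in\mathcal E(DVG_W),\quad(\bar v^*,\bar y^*,\bar x,0)\in\mathcal E(DVG_{W^{\bar r}}),\quad(\bar v^*,\bar y^*,\bar x)\in\mathcal E(DVG_M)$$
*and*
$$F(\bar x)=h_W^G(\bar v^*,\bar y^*,\bar x,0,\bar r)=h_{W^{\bar r}}^G(\bar v^*,\bar y^*,\bar x,0)=h_M^G(\bar v^*,\bar y^*,\bar x).$$

**Proof.** Choose $\bar v^*\in K^{*0}$ such that $\bar x$ minimizes $(\bar v^*F)$, and scale it so that $\langle\bar v^*,\bar r\rangle=1$. The minimum $m$ is finite because $F$ is proper. The function
$$\varphi(x,y)=(\bar v^*\Phi)(\bar x+x,y)-m$$
is convex and satisfies (1), and for it $L=\operatorname{cone}(D)$.

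If $\Phi$ is $K$-lower semicontinuous, then $\varphi$ is lower semicontinuous. To see this, let $z\in X\times Y$ and $c\in\mathbb R$ with $c<(\bar v^*\Phi)(z)$. Take $b=\Phi(z)$ if $z\in\operatorname{dom}\Phi$ and $b=(c+1)\bar r$ otherwise. The definition, applied to $b$ and $W=\{w\in V:\langle\bar v^*,b+w\rangle>c\}$, shows that $(\bar v^*\Phi)>c$ near $z$.

Now $(RC_1^\Phi)$ gives situation (i) of Proposition 4, at the point $x'-\bar x$. Condition $(RC_3^\Phi)$ gives (ii), with $L=\operatorname{lin}(D)$, and $(RC_2^\Phi)$ gives (iii). In these cases Proposition 3 applies. Under $(RC_4^\Phi)$ we use
$$\varphi^*(x^*,y^*)=(\bar v^*\Phi)^*(x^*,y^*)-\langle x^*,\bar x\rangle+m.$$
It shows that $M$ is the image of the closed set in $(RC_4^\Phi)$ under the homeomorphism $(x^*,\alpha)\mapsto(x^*,\alpha-\langle x^*,\bar x\rangle+m)$, so Proposition 2 applies.

In every case $\varphi$ has a multiplier $\bar y^*$, which says precisely that $(0,\bar y^*)\in\partial(\bar v^*\Phi)(\bar x,0)$. The three elements in the statement are therefore feasible. Each has objective value $F(\bar x)$, so they are efficient by Theorem 1. □

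**Remark 4.** Any functional that witnesses the proper efficiency of $\bar x$ can serve, after scaling, as $\bar v^*$. Convexity, lower semicontinuity and closedness are needed only for that one scalarization.

The longest step above is case (iii) of Proposition 4, which uses the completeness of both $X$ and $Y$. Neither of these assumptions can simply be omitted.

**Example 1.** Let $X$ and $Y$ be the same vector space with two norms, that of $X$ being the stronger, and let $\ell\in X^*\setminus Y^*$. Take $V=\mathbb R$, $K=\mathbb R_+$ and
$$\Phi(x,y)=\begin{cases}\ell(x),&\text{if }x=y,\\+\infty,&\text{otherwise.}\end{cases}$$
Then $\Phi$ is convex and lower semicontinuous, $D=Y$ and $0\in\mathcal{PE}(PVG)$. A multiplier for $\Phi$ would be a linear minorant of $\ell$, hence equal to $\ell\notin Y^*$. So the conclusion of Theorem 2 fails.

This happens with $X$ complete: take $X=\ell^1(\mathbb N)$, give $Y$ the supremum norm and let $\ell$ be the sum of the coordinates. It also happens with $Y$ complete: take a discontinuous linear functional $\ell$ on a Banach space $Y$ and give $X$ the norm $\|\cdot\|_Y+|\ell(\cdot)|$.

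## 4 Conclusions and further challenges

We have proved the strong duality theorem of [2] for $K$-convex perturbation functions, under each of its four regularity conditions, from the separation theorem and Baire's theorem. Conjugate functions enter only through their definition, because $(RC_4^\Phi)$ is phrased in terms of them.

The argument uses the attainment of the scalarized infimum, which proper efficiency provides and which places the origin in the sets being separated. The scalar results of [3, 12] also cover infima that are not attained, and these were not considered here. It would be interesting to see whether the polytope argument of Proposition 2 also shortens the duality proofs for nonlinear scalarizations.

## References

[1] R.I. Boţ, E.R. Csetnek: *Regularity conditions via generalized interiority notions in convex optimization: new achievements and their relation to some classical statements*, arXiv:0906.0453.

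[2] R.I. Boţ, S.-M. Grad (2011): *Extending the classical vector Wolfe and Mond-Weir duality concepts via perturbations*, Journal of Nonlinear and Convex Analysis 12(1):81–101.

[3] R.I. Boţ, S.-M. Grad, G. Wanka (2009): *Duality in vector optimization*, Springer-Verlag, Berlin-Heidelberg.

[4] R.I. Boţ, S.-M. Grad, G. Wanka (2009): *Generalized Moreau-Rockafellar results for composed convex functions*, Optimization 58(7):917–933.

[5] R.S. Burachik, V. Jeyakumar, Z.-Y. Wu (2006): *Necessary and sufficient conditions for stable conjugate duality*, Nonlinear Analysis: Theory, Methods & Applications 64(9):1998–2006.

[6] D. Gale (1967): *A geometric duality theorem with economic applications*, Review of Economic Studies 34(1):19–24.

[7] S.M. Robinson (1976): *Regularity and stability for convex multivalued functions*, Mathematics of Operations Research 1(2):130–143.

[8] B. Rodrigues, S. Simons (1988): *Conjugate functions and subdifferentials in nonnormed situations for operators with complete graphs*, Nonlinear Analysis: Theory, Methods & Applications 12:1069–1078.

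[9] W. Rudin (1991): *Functional analysis*, second edition, McGraw-Hill, New York.

[10] S. Simons: *Quadrivariate existence theorems and strong representability*, arXiv:0809.0325.

[11] C. Ursescu (1975): *Multifunctions with convex closed graph*, Czechoslovak Mathematical Journal 25(3):438–441.

[12] C. Zălinescu (2002): *Convex analysis in general vector spaces*, World Scientific, River Edge.
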